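# Repeated Samples and the Price of State Dependence in Constrained Nonconvex Optimization with Markov Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study constrained nonconvex optimization when the data follow a Markov chain and each transition yields one gradient evaluation. Sample gradients are bounded and Lipschitz. The transition kernels are uniformly ergodic, Lipschitz in the parameter, and share one stationary law. The chain keeps its sample with an unknown, sample-dependent probability in $[a,b]$, and otherwise jumps to a sample whose gradient has an atomless law. For $0<a<b<1$ we determine the dimension-free complexity of finding an $\epsilon$-stationary point, up to logarithmic factors. It is $\epsilon^{-3/2-\omega/(2+\omega)}$ for state-dependent kernels and $\epsilon^{-3/2-\omega/4}$ for state-independent kernels. Here $\omega\in(0,1)$ is the harmonic measure of $[a,b]$, seen from the origin, in the disc of radius $\sqrt b$. Independent data require $\epsilon^{-2}$ evaluations, again up to logarithms. Such Markov data are therefore polynomially easier than independent data, and state dependence has a polynomial price. The upper bounds are attained by a projection-free method with $\tilde{\mathcal O}(\epsilon^{-2})$ linear minimizations.

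## 1 Introduction

Let $\Theta\subset\mathbb R^d$ be convex and compact, and let $F(\cdot\,;x)$ be smooth and possibly nonconvex. We look for stationary points of

$$\min_{\theta\in\Theta} f(\theta),\qquad f(\theta)=\mathbb E_{x\sim\pi}F(\theta;x).\tag{1}$$

In round $k$ the algorithm chooses $\theta_k\in\Theta$, the data move to $x_{k+1}\sim P_{\theta_k}(x_k,\cdot)$, and the algorithm sees only $\nabla F(\theta_k;x_{k+1})$. This is one call to the stochastic first-order oracle (SFO). The chain is *state-independent* if $P_\theta$ does not depend on $\theta$.

Roy, Balasubramanian and Ghadimi [RBG22] give SFO bounds of $\mathcal O(\epsilon^{-2.5})$ for state-dependent chains and $\tilde{\mathcal O}(\epsilon^{-2})$ for state-independent chains. They ask for lower bounds, and for algorithms that adapt to the dependence and may thereby do better. Alacaoglu and Lyu [AL23] reach the exponent $2$ for state-dependent kernels too. This suggests that dependence is at best harmless, and that state dependence does not affect the exponent.

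We show that both impressions are wrong for chains that sometimes stand still. A repeated sample gives two gradients of one function, which is what variance reduction needs. However, the samples that repeat are not representative of $\pi$. The complexity is governed by the cost of removing this bias, and that cost is higher when the kernel depends on $\theta$.

### 1.1 Motivating Example

A learner interacts with one user at a time. The user keeps her data $x$ private and returns a gradient at the deployed model. In each round a candidate $x'\sim\pi$ replaces her with probability $A_\theta(x,x')=A_\theta(x',x)$. By symmetry, $\pi$ is stationary for every $\theta$. The user stays with probability $\lambda_\theta(x)=1-\int A_\theta(x,x')\pi(dx')$, which the learner does not know.

Suppose the learner deploys $\theta$ and then $\theta'$, and keeps the difference of the gradients only if the user stayed. This estimate has small variance. Its mean, however, is taken under a law proportional to $\lambda_{\theta'}\pi$, so loyal users are overweighted. Users who appear only once contribute no differences, and their share must be extrapolated.

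### 1.2 Preliminaries and Main Contributions

Let $\Pi$ be the projection onto $\Theta$, and let $\mathcal G(\theta)=\theta-\Pi(\theta-\nabla f(\theta))$ be the gradient mapping. Following [RBG22], an output $(\theta,z)$ is *$\epsilon$-stationary* if $\mathbb E V(\theta,z)\le\epsilon$, where

$$V(\theta,z)=\|\Pi(\theta-z)-\theta\|^2+\|z-\nabla f(\theta)\|^2\ \ge\ \tfrac12\|\mathcal G(\theta)\|^2 .$$

All complexities below, including those we cite, are in these squared units. The linear minimization oracle (LMO) minimizes a linear function over $\Theta$.

**Definition 1.** For $0<a<b<1$, let $\Omega=\{z\in\mathbb C:|z|<\sqrt b\}\setminus[a,b]$. Let $\omega=\omega(a,b)\in(0,1)$ be the value at $0$ of the harmonic function on $\Omega$ that equals $1$ on $[a,b]$ and $0$ on the circle. Put $\omega(a,a)=0$.

Our **main contributions** hold under Assumptions 2.1–2.4, with unrestricted dimension.

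- For state-dependent chains with a common stationary law and holding probabilities in $[a,b]$, $0<a<b<1$, the optimal SFO exponent is $\frac32+\frac{\omega}{2+\omega}<\frac{11}6$ (Theorem 2.1).
- For state-independent chains it is the strictly smaller number $\frac32+\frac\omega4<\frac74$. It equals $\frac32$ if $a=b>0$, and it jumps to $2$ at $a=0$ (Theorem 2.2).

| | State-independent | State-dependent |
|---|---|---|
| [RBG22], no holding assumed | $\tilde{\mathcal O}(\epsilon^{-2})$ | $\mathcal O(\epsilon^{-2.5})$ |
| [AL23], no holding assumed | $\tilde{\mathcal O}(\epsilon^{-2})$ | $\tilde{\mathcal O}(\epsilon^{-2})$ |
| This paper, $a=0$ | $\tilde\Theta(\epsilon^{-2})$ | $\tilde\Theta(\epsilon^{-2})$ |
| This paper, $0<a<b<1$ | $\tilde\Theta(\epsilon^{-3/2-\omega/4})$ | $\tilde\Theta(\epsilon^{-3/2-\omega/(2+\omega)})$ |

*Table 1: SFO complexity with one gradient evaluation per transition.*

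### 1.3 Related Work

**Optimization with Markov Data.** The closest works are [RBG22, AL23]; see also [KMMW19]. With two evaluations on each state of a fixed chain, variance reduction reaches the exponent $3/2$ [SW25], and [Pen26] gives a projection-free method for that oracle. Those methods do not apply to ours. We know of no earlier exponent below $2$ for the one-evaluation Markov oracle in this setting, and of no earlier separation between the two kinds of kernel when the stationary law is fixed.

**Variance Reduction and Lower Bounds.** Our estimator follows SPIDER [FLLZ18]. Our hard function uses the chain of hidden directions of [CDHS20, ACD+23]. The single-query case with smooth samples was raised as a question in [ACD+23]; a constrained version is our baseline $a=0$.

**Extrapolation and Bias Correction.** Estimating unseen mass by weighting observed multiplicities goes back to [GT56]. The use of duality and complex analysis to find the optimal exponent comes from [MS13, PSW17, PW19], and Lemma 2.1 is an instance of that method. Our correction step is online kernel regression with forgetting [KSW04], used in the spirit of multiaccuracy boosting [KGZ19].

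## 2 Main Results

We write $\lesssim$ and $\tilde{\mathcal O}$ for bounds up to polylogarithmic factors in the accuracy, with constants depending only on $a,b$ and the constant $\tau$ below. Accuracy parameters are always assumed small enough.

### 2.1 Methodology

The method has parameters $\delta\approx\sqrt\epsilon$ and $\eta$, and uses a polynomial $W(\lambda)=\sum_{j=2}^Jc_j\lambda^j$ from Lemma 2.1. Set

$$m=\lceil\eta^\omega/\delta\rceil,\quad r=m\delta,\quad S=\lceil1/(\delta r)\rceil,\quad\gamma=1/(2r^2),\quad\mu=\delta^2/\eta^2 .\tag{2}$$

A *probe* first makes $\lceil10\tau\log(1/\delta)\rceil$ calls at a fixed point and discards the answers. It then queries a given list of points and records the answers $G_0,G_1,\dots$. Write $H_j=\mathbf 1\{G_j=G_0\}$. The routine $\mathrm{Batch}(\theta)$ averages $\lceil\delta^{-2}\rceil$ probes of the single point $\theta$.

**Algorithm 1.** Start from any $\theta_{1,0}\in\Theta$. For $s=1,\dots,S$:

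1. Set $\vartheta_s=\theta_{s,0}$ and $z_{s,0}=\mathrm{Batch}(\vartheta_s)$.
2. For $k=0,\dots,m-1$:
   - Find $y\in\Theta$ that minimizes $\langle z_{s,k},y-\theta_{s,k}\rangle+\frac12\|y-\theta_{s,k}\|^2$ to within $\delta^2/2$.
   - Put $D_{s,k}=\|y-\theta_{s,k}\|$ and $\theta_{s,k+1}=\theta_{s,k}+\min(1,\delta/D_{s,k})(y-\theta_{s,k})$.
   - Let $z_{s,k+1}$ be $z_{s,k}$ plus the average of $16S$ calls of $\mathrm{Diff}_s(\theta_{s,k},\theta_{s,k+1})$.
3. Draw $R_s$ uniformly from $\{0,\dots,m-1\}$. Set $\vartheta_s'=\theta_{s,R_s}$, $e_s=z_{s,R_s}-\mathrm{Batch}(\vartheta'_s)$ and $\theta_{s+1,0}=\theta_{s,m}$.

*Output.* Choose $(s,k)$ uniformly among the indices for which $D_{s,k}$ is at most twice its average. Return $\theta_{s,k}$ and the projection of $z_{s,k}$ onto the unit ball.

**Algorithm 2: $\mathrm{Diff}_s(\theta,\theta')$.**

1. Probe $(\theta,\theta',\theta,\dots,\theta)$, a list of length $J+1$. Set $U=\big(\sum_{j=2}^Jc_jH_j\big)(G_1-G_0)$.
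2. Choose $i<s$ with probability $\mu(1-\mu)^{s-i}$. Probe $(\vartheta_i,\vartheta_i',\theta,\theta',\vartheta_i)$ and set $U'=\frac\gamma\mu H_4\langle e_i,G_1-G_0\rangle(G_3-G_2)$. With the remaining probability, set $U'=0$.
3. Return $U-U'$.

The subproblem for $y$ takes one projection. Alternatively, as in [RBG22], it can be solved by conditional gradient steps. On a set of diameter at most $4$, the error after $t$ steps is at most $32/(t+2)$ [Jag13, Theorem 1], so $\mathcal O(\delta^{-2})$ LMO calls suffice.

### 2.2 Assumptions

Fix $0\le a\le b<1$ and $\tau\ge1$. Algorithms may know $\Theta,a,b,\tau$.

**Assumption 2.1.** $\Theta$ is convex and compact, with diameter at most $4$.

**Assumption 2.2.** For every $x$, the map $\nabla F(\cdot\,;x)$ is $1$-Lipschitz and has norm at most $1$ on $\Theta$.

**Assumption 2.3.** Every $P_\theta$ has the same stationary law $\pi$. For all $x,k,\theta,\theta'$,

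$$\|P_\theta^k(x,\cdot)-\pi\|_{TV}\le2e^{-k/\tau},\qquad\|P_\theta(x,\cdot)-P_{\theta'}(x,\cdot)\|_{TV}\le\tau\|\theta-\theta'\|.$$

**Assumption 2.4.** Under $P_\theta$, the chain stays at $x$ with probability $\lambda_\theta(x)\in[a,b]$, and otherwise jumps to $x'\sim Q_\theta(x,\cdot)$. For all $\theta,\theta',x$, the law of $\nabla F(\theta';x')$ under $Q_\theta(x,\cdot)$ has no atoms.

The common stationary law guarantees $\mathbb E_\pi\nabla F(\theta;x)=\nabla f(\theta)$. The absence of atoms makes repeats detectable. It also gives $\lambda_\theta(x)=P_\theta(x,\{x\})$, so $\lambda_\theta(x)$ is $\tau$-Lipschitz in $\theta$. Our hard instances are reversible, start in stationarity, and satisfy $P_\theta(x,\cdot)\ge(1-b)^2\pi$. They therefore meet the drift and minorization conditions of [RBG22] with a constant drift function.

### 2.3 State-dependent Markov Chain

**Theorem 2.1.** *Let $0<a<b<1$ and $q^*=\frac32+\frac\omega{2+\omega}$.*

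*(a) Under Assumptions 2.1–2.4, Algorithm 1 with $\eta=\delta^{2/(2+\omega)}$ and $\delta=\sqrt\epsilon/\mathrm{polylog}(1/\epsilon)$ returns an $\epsilon$-stationary point after $\tilde{\mathcal O}(\epsilon^{-q^*})$ SFO calls and $\tilde{\mathcal O}(\epsilon^{-2})$ LMO calls.*

*(b) There is a constant $\tau_0(b)$ such that, for $\tau\ge\tau_0(b)$, every randomized algorithm that returns an $\epsilon$-stationary point on all instances satisfying Assumptions 2.1–2.4 needs $\tilde\Omega(\epsilon^{-q^*})$ SFO calls.*

**Remark 1.** Part (b) allows unlimited projections, and holds even if only $\mathbb E\|\mathcal G(\theta)\|^2\le2\epsilon$ is required. The hard instances have dimension $\tilde{\mathcal O}(\epsilon^{-1/2})$.

Harmonic measure enters through the following pair of dual statements.

**Lemma 2.1.** *Let $0<a<b<1$ and let $\eta>0$ be small.*

*(a) There is a real polynomial $W=\sum_{j=2}^Jc_j\lambda^j$ with $J=\mathcal O(\log(1/\eta))$ such that*
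$$\textstyle\sum_j|c_j|b^{j/2}\lesssim\eta^{-\omega},\qquad|W-1|+|W'|\lesssim\eta^{1-\omega}\ \text{ on }[a,b].$$

*(b) There are a probability measure $\nu$ on $[a,b]$ with $\nu(\{b\})\ge\frac12$ and a function $h_0$ with $|h_0|\le1$ such that*
$$\textstyle\int h_0\,d\nu=\eta^{1-\omega}/4,\qquad\big|\int h_0\lambda^j\,d\nu\big|\le\eta\, b^{j/2}\quad(j\ge1).$$

**Outline of the proof of Theorem 2.1.** An epoch travels at most $r\approx\eta^\omega$ and costs about $\delta^{-2}$ calls. The total cost is thus about $\delta^{-3}\eta^{-\omega}$, and we want $\eta$ to be large. The polynomial $W$ leaves a bias of order $r\eta^{1-\omega}\approx\eta$ in each epoch, which exceeds $\delta$. This bias is linear in one unknown function in $L^2(\pi)$, and regression over about $\eta^2/\delta^2$ epochs reduces it to $\delta$. State dependence can change the unknown function within $1/r$ epochs. Equating these two horizons gives our $\eta$.

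For the lower bound, we hide about $\eta^{-\omega}$ vectors in each of about $1/\delta$ regions. Reaching a stationary point requires finding half of them. Each region has its own holding probability, and by Lemma 2.1(b) the signal nearly cancels among samples seen twice in a region. Samples seen once are masked by additive noise. Each vector therefore costs about $\delta^{-2}$ calls. The full proof is in Appendix A.

### 2.4 State-independent Markov Chain

**Theorem 2.2.** *Consider the instances satisfying Assumptions 2.1–2.4 with $P_\theta\equiv P$, where $\tau\ge\tau_0(b)$.*

*(a) If $0<a\le b<1$, the optimal SFO complexity of randomized algorithms is $\tilde\Theta(\epsilon^{-3/2-\omega/4})$. Algorithm 1 attains it with $\eta=\sqrt\delta$ and $\tilde{\mathcal O}(\epsilon^{-2})$ LMO calls.*

*(b) If $a=0$, it is $\tilde\Theta(\epsilon^{-2})$. The lower bound holds for iid data, and the upper bound also holds for state-dependent kernels.*

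The proof is in Appendix B.

**Remark 2.** By part (b), the assumptions of [RBG22] alone allow no SFO exponent below $2$. By part (a), any fixed $a>0$ brings the state-independent exponent in our class below $7/4$. The constants deteriorate as $a\to0$.

**Remark 3.** As $b\uparrow1$, $\omega(a,b)$ increases to the harmonic measure of a radial slit, which is classically $\frac2\pi\arcsin\frac{1-a}{1+a}$. For $a=1/3$, the two exponents increase to $19/12$ and $23/14$.

## 3 Discussion

With one gradient per transition, the optimal exponent depends on the range of the holding probability and on whether the kernel depends on the parameter. Our upper bounds use known $a,b,\tau$, exact comparison of gradients, and a stationary law that does not move with $\theta$. A flag announcing a new sample could replace the comparisons. We do not claim that the LMO count is optimal. Adapting to unknown $[a,b]$, and treating discrete data whose gradients can coincide by accident, remain open.

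## A Proofs for the State-dependent Case

### A.1 Proof of Lemma 2.1

(a) The domain $\Omega$ is doubly connected, so there is a conformal map $\varphi$ from $\Omega$ onto an annulus $\{1<|z|<\varrho\}$, with $|\varphi|\to1$ at the slit. It is unique up to rotation. Normalizing $\varphi(0)>0$ therefore gives $\varphi(\bar z)=\overline{\varphi(z)}$. Since $\log|\varphi|$ is harmonic, $\varphi(0)=\varrho^{1-\omega}$.

Let $n=\lceil\log(1/\eta)/\log\varrho\rceil$ and $T=\varphi^n+\varphi^{-n}$. We have $\operatorname{Im}T\to0$ at the slit. By Schwarz reflection and the symmetry of $\varphi$, $T$ extends analytically across $(a,b)$. It is bounded, so the endpoints are removable.

The function $Q=T/T(0)$ satisfies $Q(0)=1$ and $|Q'(0)|=\mathcal O(n)$. Moreover $|Q|\le2\eta^{1-\omega}$ on $[a,b]$, and $|Q|=\mathcal O(\eta^{-\omega})$ on the disc. Hence

$$1-Q(z)\big(1-Q'(0)z\big)=\sum_{j\ge2}c_jz^j$$

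is within $\tilde{\mathcal O}(\eta^{1-\omega})$ of $1$ on $[a,b]$, and Cauchy's estimate gives $|c_j|b^{j/2}\lesssim\eta^{-\omega}$ uniformly in $j$. Truncate at the first $J$ with $b^{J/2}\le\eta$. On $[a,b]$, the discarded tail is $\lesssim\eta^{-\omega}\sum_{j>J}b^{j/2}\lesssim\eta^{1-\omega}$. Finally, Markov's polynomial inequality gives $|W'|\le\frac{2J^2}{b-a}\max_{[a,b]}|W-1|$.

(b) On $C[a,b]$ define the seminorm

$$\mathcal N(g)=\inf_c\Big\{\big\|g-\textstyle\sum_{j\ge1}c_j\lambda^j\big\|_\infty+\eta\sum_{j\ge1}|c_j|b^{j/2}\Big\},$$

where $c$ ranges over finite real sequences. For $Q=1-\sum c_jz^j$, the function $\log|Q|$ is subharmonic and vanishes at $0$. Comparing it with the harmonic function of Definition 1 gives

$$1\le\|Q\|_{[a,b]}^{\omega}\Big(1+\textstyle\sum|c_j|b^{j/2}\Big)^{1-\omega}.$$

So at least one of $\|Q\|_{[a,b]}$ and $\eta(1+\sum|c_j|b^{j/2})$ is at least $\eta^{1-\omega}$. Hence $\mathcal N(1)\ge\eta^{1-\omega}-\eta\ge\eta^{1-\omega}/2$.

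The Hahn–Banach and Riesz theorems give a signed measure $\sigma$ with total mass $\mathcal N(1)$ and $|\int g\,d\sigma|\le\mathcal N(g)$. Its total variation is at most $1$, and its $j$-th moment is at most $\eta b^{j/2}$ in absolute value for $j\geq1$. Scale $\sigma$ by a factor at most $\frac12$ so that its mass is $\eta^{1-\omega}/4$. Let $\nu$ be $|\sigma|$ with the missing mass placed at $b$, and let $h_0=d\sigma/d\nu$. ∎

### A.2 Proof of Theorem 2.1(a)

Put $E=\eta^{1-\omega}$. From (2) and $\eta^{2+\omega}=\delta^2$,

$$\eta^\omega\le r\le2\eta^\omega,\qquad\eta^2\le\delta,\qquad\mu\le\tfrac12,\qquad S\mu\ge\tfrac12,\tag{3}$$
$$\mu\ge r/2,\qquad r^2E\le4\delta.\tag{4}$$

Each epoch uses $\mathcal O(\delta^{-2})$ probes. There are thus $\tilde{\mathcal O}(\delta^{-3}\eta^{-\omega})$ SFO calls and $\mathcal O(Sm\delta^{-2})=\mathcal O(\delta^{-4})$ LMO calls. It remains to prove $\mathbb EV\lesssim\delta^2$.

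Couple the algorithm to an ideal run in which the state after each burn-in is an independent draw from $\pi$. There are $\mathcal O(\delta^{-4})$ probes, so the coupling fails with probability $\mathcal O(\delta^6)$. The output always has $V\le5$. We may therefore analyze the ideal run, in which $\mathrm{Batch}$ has mean squared error at most $\delta^2$. For fixed $\delta$, all variables below are bounded.

**Step 1: moments of Diff.** Let $x\sim\pi$ be the state at call $0$ of a probe. Suppose that call $j$ queries the same point as call $0$. By Assumption 2.4, almost surely $H_j=1$ exactly when no jump occurs in calls $1,\dots,j$. Given $x$, the probability of this event is the product of the holding probabilities at those $j$ queries.

Define $A_s:L^2(\pi)\to\mathbb R^d$ by

$$A_sv=\mathbb E_\pi\big[v\,\lambda_{\vartheta_s}\lambda_{\vartheta_s'}\big(\nabla F(\vartheta_s';\cdot)-\nabla F(\vartheta_s;\cdot)\big)\big],\qquad\|A_s\|\le r.$$

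Let $h_1=0$ and $h_{s+1}=(1-\mu)(h_s+\gamma A_s^*e_s)$, so that $h_s=\gamma\sum_{i<s}(1-\mu)^{s-i}A_i^*e_i$. Conditionally on the past, $\mathrm{Diff}_s(\theta,\theta')$ has mean

$$\mathbb E_\pi\big[w\,(\nabla F(\theta';\cdot)-\nabla F(\theta;\cdot))\big],\qquad w=\frac{\lambda_{\theta'}}{\lambda_\theta}W(\lambda_\theta)-\lambda_\theta\lambda_{\theta'}h_s .$$

We have $\|\theta'-\theta\|\le\delta$ and $\mathbb EH_j\le b^j$. By Minkowski's inequality, the conditional second moment is at most

$$2\delta^2\Big[\Big(\sum_j|c_j|b^{j/2}\Big)^2+\Big(\frac{\gamma r}\mu\Big)^2\sum_{i<s}\mu(1-\mu)^{s-i}\|e_i\|^2\Big].$$

Let $\mathcal M_s$ be the sum of the centered increments of $z_{s,k}$ up to $k=R_s$. For any sequence, write $[\![X]\!]=\frac1S\sum_{s\le S}\mathbb E\|X_s\|^2$. The centered increments are orthogonal, and $R_s$ is independent of them. Since $\frac{2m\delta^2}{16S}\le\frac{r^2\delta^2}8$ and $\frac{\delta\gamma r^2}\mu=\frac{\eta^2}{2\delta}\le\frac12$, we obtain

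$$[\![\mathcal M]\!]\le\tilde{\mathcal O}(\delta^2)+\tfrac1{32}[\![e]\!].\tag{5}$$

**Step 2: the bias.** Let $g_s=(W(\lambda_{\vartheta_s})-1)/\lambda_{\vartheta_s}^2$ and $v_s=g_s-h_s$. Then $|g_s|\lesssim E$. For consecutive iterates $\theta,\theta'$ of epoch $s$,

$$\begin{aligned}w-1-\lambda_{\vartheta_s}\lambda_{\vartheta'_s}v_s={}&\Big(\frac{\lambda_{\theta'}}{\lambda_\theta}-1\Big)W(\lambda_\theta)+\big(W(\lambda_\theta)-W(\lambda_{\vartheta_s})\big)\\&+(\lambda_{\vartheta_s}^2-\lambda_\theta\lambda_{\theta'})g_s+(\lambda_\theta\lambda_{\theta'}-\lambda_{\vartheta_s}\lambda_{\vartheta'_s})v_s.\end{aligned}\tag{6}$$

All these points lie within distance $r$ of each other. By Lemma 2.1(a), the right side is $\lesssim\delta+rE+r|v_s|$ in absolute value.

Now sum over $k<R_s$. The gradient differences telescope, and their norms sum to at most $r$. The accumulated bias is therefore $A_sv_s$ plus a remainder of norm $\lesssim r\delta+r^2E+r^2\|v_s\|$.

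Thus $e_s=A_sv_s+\xi_s$, where $\xi_s$ consists of this remainder, $\mathcal M_s$, and two Batch errors. By (4) and (5),

$$[\![\xi]\!]\le\tilde{\mathcal O}(\delta^2)+\tfrac18[\![e]\!]+\tilde{\mathcal O}(r^4)[\![v]\!].\tag{7}$$

**Step 3: regression.** We have $2\langle e_s,A_sv_s\rangle\ge\|e_s\|^2-\|\xi_s\|^2$ and $\gamma\|A_s\|^2\le\frac12$. Hence

$$\|v_s-\gamma A_s^*e_s\|^2\le\|v_s\|^2-\tfrac\gamma2\|e_s\|^2+\gamma\|\xi_s\|^2 .$$

Moreover,

$$v_{s+1}=(1-\mu)(v_s-\gamma A_s^*e_s)+\mu\Big(g_s+\frac{g_{s+1}-g_s}\mu\Big).$$

The last bracket has norm $\lesssim E$, because $|g_{s+1}-g_s|\lesssim rE$ and $\mu\ge r/2$. Apply convexity of the squared norm, sum over $s$, and divide by $S\gamma$. Using $\|v_1\|\lesssim E$ and (3),

$$\frac\mu\gamma[\![v]\!]+\frac14[\![e]\!]\le[\![\xi]\!]+\tilde{\mathcal O}\Big(\frac{\mu E^2}\gamma\Big)=[\![\xi]\!]+\tilde{\mathcal O}(\delta^2).$$

Here $\mu/\gamma\ge r^3$, and $r$ is polynomially small in $\delta$. The last two terms of (7) are therefore absorbed on the left, and $[\![e]\!]\lesssim\delta^2$. Put $\Delta_{s,k}=\|z_{s,k}-\nabla f(\theta_{s,k})\|$. Since $R_s$ is uniform,

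$$\frac1{Sm}\sum_{s,k}\mathbb E\Delta_{s,k}^2\le2[\![e]\!]+2\delta^2\lesssim\delta^2.\tag{8}$$

**Step 4: descent.** Drop the indices. The accuracy of the subproblem gives $\langle z,y-\theta\rangle\le(\delta^2-D^2)/2$ and $\|y-\Pi(\theta-z)\|\le\delta$. By smoothness and $D\min(D,\delta)\ge\delta D-\delta^2$, the next iterate $\theta^+$ satisfies

$$\tfrac12\delta D\le f(\theta)-f(\theta^+)+\delta\Delta+\tfrac32\delta^2 .$$

The range of $f$ is at most $4$, and $Sm\ge\delta^{-2}$. So along every sample path, the averages satisfy $\bar D\le11\delta+2\bar\Delta$.

At least half of the indices have $D\le2\bar D$. At each of them, the output has $V\le(2\bar D+\delta+\Delta)^2+\Delta^2$. By (8), $\mathbb EV\lesssim\delta^2$. ∎

### A.3 Proof of Theorem 2.1(b)

The notation local to Algorithms 1–2 and Section A.2 is not used here. Keep $\eta=\delta^{2/(2+\omega)}$ and put

$$\alpha=\delta/\eta,\qquad K=\lceil1/\delta\rceil,\qquad M=\lceil2\eta^{-\omega}\rceil\le K,\qquad\ell=\lceil256\log K\rceil .$$

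Let $\mathbb S=\{\pm\ell^{-1/2}\}^\ell$. For $u$ uniform on $\mathbb S$, $\|w\|\le1$ and $t>0$, Hoeffding's inequality gives

$$\mathbb P(\langle u,w\rangle\ge t)\le e^{-\ell t^2/2}.\tag{9}$$

We can therefore fix $\gamma_1,\dots,\gamma_K\in\mathbb S$ with pairwise inner products at most $\frac12$. A point of the unit ball has inner product at least $0.9$ with at most one of them.

The instance is indexed by *passwords* $u_{ij}$ and *keys* $v_{ij},v_i$, for $i\le K$ and $j\le M$. These secrets are independent and uniform on $\mathbb S$. We call $i$ the row of the pair $(i,j)$.

**The set.** $\Theta$ consists of the points

$$\theta=\Big(p,\ \frac qM,\ \frac wM,\ \Big(\frac{y_j}M\Big)_{j\le M},\ \Big(\frac{y_i'}{\sqrt K}\Big)_{i\le K}\Big),$$

where $p,q,w,y_j,y'_i$ range over the unit ball of $\mathbb R^\ell$. Its diameter is at most $4$, and every block has radius at least $1/K$.

**The deterministic part.** Fix a smooth nondecreasing $\psi$ that equals $0$ on $(-\infty,\frac12]$ and $1$ on $[\frac34,\infty)$. For $t\in[-1,1]^n$, $B\in\mathbb R^n$ and $E\in[0,1]^n$, define

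$$L_n(t,B,E)=\sum_{k\le n}\varpi_k(t)\big(B_k-(1+t_k)E_k\big)-\kappa\sum_{k\le n}(t_k-\tfrac14)_+^2,\qquad\varpi_k=(1-\psi(t_k))\prod_{l<k}\psi(t_l).$$

When $|B_k|\le B_{\max}$, we take $\kappa=2+4(B_{\max}+2)\|\psi'\|_\infty$. We use this function at two levels:

$$I_i=\frac1ML_M\Big((\langle v_{ij},y_j\rangle)_j,\ (-\langle\gamma_j,q\rangle)_j,\ (\psi(\langle u_{ij},w\rangle))_j\Big),$$

$$\Phi=\frac1KL_K\Big((\langle v_i,y_i'\rangle)_i,\ (I_i-\langle\gamma_i,p\rangle)_i,\ (E_i')_i\Big),\qquad E'_i=\psi\Big(\frac1M\sum_j\psi(\langle v_{ij},y_j\rangle)\Big).$$

At both levels, $B_{\max}$ is an absolute constant.

**The random part.** Fix smooth nondecreasing functions $\chi_1,\chi_2,\chi_3$ that rise from $0$ to $1$ on $[0.90,0.91]$, $[0.92,0.93]$ and $[0.94,0.95]$, respectively. Let $c_0=1/(100\|\chi_3'\|_\infty)$.

A sample is $x=((\lambda_i),(s_{ij}),(\zeta_i))$, where $\lambda_i\in[a,b]$, $s_{ij}\in\mathbb S$, $\zeta_0\in[-1,1]^\ell$, and $\zeta_i\in[-1,1]^{3\ell}$ for $1\le i\le K$. Define

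$$\Gamma_s=-\frac{c_0}{KM}\sum_{i,j}\chi_3(\langle\gamma_i,p\rangle)\chi_3(\langle\gamma_j,q\rangle)\langle s_{ij},w\rangle,$$
$$Z=\langle\zeta_0,p\rangle+\sum_i\chi_2(\langle\gamma_i,p\rangle)\big\langle\zeta_i,(p,q/M,w/M)\big\rangle .$$

**The stationary law.** Take $\nu,h_0$ from Lemma 2.1(b), and put $h=\alpha h_0$. Then

$$|h|\le\alpha,\qquad\bar h:=\int h\,d\nu=\delta\eta^{-\omega}/4,\qquad\Big|\int h\lambda^jd\nu\Big|\le\delta b^{j/2}\quad(j\ge1).\tag{10}$$

Under the reference law $\pi^0$, all components of $x$ are independent. Each $\lambda_i$ has law $\nu$, and each $s_{ij}$ is uniform. Each coordinate of $\zeta$ has a fixed symmetric density on $[-1,1]$ whose square root is Lipschitz on $\mathbb R$.

Call $\sigma_{ijk}=\ell\,u_{ijk}s_{ijk}\in\{\pm1\}$, $k\le\ell$, the *signs* of the sample. Put

$$\Sigma_i=\sum_{j,k}\sigma_{ijk},\qquad\xi_i=\frac1\alpha\sin\frac{\alpha\Sigma_i}{\sqrt\ell},\qquad\rho=\prod_i\big(1+h(\lambda_i)\xi_i\big),\qquad\pi=\rho\,\pi^0 .$$

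We have $\rho\ge0$ and $\mathbb E^0[\rho\mid(\lambda_i)]=1$. So $\pi$ is a probability measure under which $(\lambda_i)$ has the same law as under $\pi^0$.

With $t=\alpha/\sqrt\ell$, each sign has $\pi$-mean

$$\beta=\bar h\,\alpha^{-1}\sin t\,\cos^{M\ell-1}t\ \ge\ c\,\bar h/\sqrt\ell,\tag{11}$$

because $M\ell t^2=M\eta^\omega\le3$. Hence $\mathbb E_\pi s_{ij}=\beta u_{ij}$. For a large constant $C$, let $c_1=1/(C\ell)$ and set

$$F=c_1(\Phi+\Gamma_s/\beta+Z),\qquad\text{so that}\qquad f=c_1(\Phi+\Gamma_u).$$

**The kernel.** Start from $x_0\sim\pi$, and let

$$\lambda_\theta(x)=b+\sum_i\chi_1(\langle\gamma_i,p\rangle)(\lambda_i-b),\qquad Q_\theta(x,dx')=\frac{(1-\lambda_\theta(x'))\,\pi(dx')}{\mathbb E_\pi(1-\lambda_\theta)} .$$

**Two auxiliary games.** Count the output as query $N+1$. A pair $(i,j)$ becomes *open* as soon as a query has $\langle u_{ij},w\rangle\ge\frac12$. Row $i$ becomes open when at least $M/2$ of its pairs are open.

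In the *modified game* $\mathbb P$, the term $\Phi$ in each answer is computed with the secrets $u_{ij},v_{ij}$ of closed pairs, and the keys $v_i$ of closed rows, replaced by $0$. The *reference game* $\mathbb P^0$ also replaces $\pi$ by $\pi^0$ in the initial law and in the kernel. Let $\mathcal A$ be the event that at least $T=\lceil KM/2\rceil$ pairs are opened.

**Lemma A.1.** *For $\tau\ge\tau_0(b)$, every such instance satisfies Assumptions 2.1–2.4.*

**Lemma A.2.** *If $\langle v_i,y_i'\rangle<\frac34$ for some $i$, then $\|\mathcal G(\theta)\|\ge c\,c_1/K$, for an absolute constant $c>0$.*

**Lemma A.3.** *Let $N+1\le K^4$. In the true game, the output satisfies $\min_i\langle v_i,y'_i\rangle\ge\frac34$ with probability at most $\mathbb P(\mathcal A)+2K^{-2}$. Also, $\mathbb P^0(\mathcal A)\le e^{-T}$.*

**Lemma A.4.** *The joint laws of the secrets, the algorithm's random seed and the $N$ answers satisfy $\mathrm{KL}(\mathbb P\|\mathbb P^0)\lesssim N\delta^2$.*

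*Proof of Theorem 2.1(b).* Data processing gives

$$\mathbb P(\mathcal A)\log\frac1{\mathbb P^0(\mathcal A)}\le\mathrm{KL}(\mathbb P\|\mathbb P^0)+\log2 .$$

Suppose $N\le T\delta^{-2}/\log^{C'}(1/\delta)$, with $C'$ large. Lemmas A.3 and A.4 then give $\mathbb P(\mathcal A)\le\frac14$. By Lemmas A.2 and A.3, the output has $\|\mathcal G\|\ge cc_1/K$ with probability at least $\frac12$.

Hence, for some choice of the secrets, $\mathbb E\|\mathcal G\|^2\ge c'\delta^2/\ell^2$. Take $\delta$ to be a large constant times $\sqrt\epsilon\log(1/\epsilon)$, so that this exceeds $2\epsilon$. Finally, $T\delta^{-2}\ge\delta^{-3}\eta^{-\omega}=\delta^{-2q^*}$. ∎

### A.4 Proofs of the Lemmas for Theorem 2.1(b)

**Proof of Lemma A.1.** The kernel is reversible with respect to $\pi$. It satisfies $P_\theta(x,\cdot)\ge(1-b)Q_\theta\ge(1-b)^2\pi$, where $Q_\theta$ does not depend on $x$. Thus $\|P_\theta^k(x,\cdot)-\pi\|_{TV}\le b^k$. The function $\lambda_\theta(x)$ lies in $[a,b]$ and is $\mathcal O(1)$-Lipschitz, so $P_\theta$ is $\mathcal O(1/(1-b))$-Lipschitz in total variation. The independent term $\zeta_0$ excludes atoms.

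It remains to bound the derivatives of $F$. Consider independent trials with success probabilities $\psi_k=\psi(t_k)$. Then $\varpi_k$ is the probability that the first failure occurs at $k$. For constants $|C_k|\le1$, the multilinear function $U=\sum_k\varpi_kC_k$ therefore satisfies

$$\Big|\frac{\partial U}{\partial\psi_k}\Big|\le2\prod_{l<k}\psi_l,\qquad\Big|\frac{\partial^2U}{\partial\psi_k\partial\psi_{k'}}\Big|\le4\prod_{l<k',\,l\ne k}\psi_l\quad(k<k').\tag{12}$$

Since $1-\psi\ge0$, we have $\psi'^2\le2\|\psi''\|_\infty(1-\psi)$. So $\|\nabla_tU\|^2$ is at most a constant times $\sum_k\varpi_k\le1$.

Similarly, the squared $(k,k')$ entry of $\nabla_t^2U$ is at most a constant times the probability that the first two failures occur at $k$ and $k'$. These probabilities sum to at most $1$, and the diagonal entries are bounded. Hence $\|\nabla_t^2U\|=\mathcal O(1)$.

Let dots denote derivatives along a unit-speed line in $\Theta$. Choosing the $C_k$ to be signs shows that $\sum|\dot\varpi_k|=\mathcal O(\|\dot t\|)$ and $\sum|\ddot\varpi_k|=\mathcal O(\|\dot t\|^2)$. Suppose that $t$ is affine with $\|\dot t\|\le g$, and that each $B_k,E_k$ has first derivative $\mathcal O(g)$ and second derivative $\mathcal O(g^2)$. The product rule then gives

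$$L_n=\mathcal O(n),\qquad\dot L_n=\mathcal O(g\sqrt n),\qquad\ddot L_n=\mathcal O(g^2)\ \text{ almost everywhere}.$$

At the inner level, $g=M$. So $I_i$ has first derivative $\mathcal O(\sqrt M)$ and second derivative $\mathcal O(M)$. Direct differentiation gives the same bounds for $E_i'$. At the outer level we may thus take $g=\sqrt K$, since $M\le K$. It follows that $\nabla\Phi$ is bounded and Lipschitz, with absolute constants.

In each of the sums in $\Gamma_s$ and $Z$, at most one term is nonzero near any point. Hence

$$\|\nabla\Gamma_s\|=\mathcal O(1/K),\qquad\|\nabla^2\Gamma_s\|=\mathcal O(M/K),\qquad\|\nabla Z\|+\|\nabla^2Z\|=\mathcal O(\sqrt\ell).\tag{13}$$

By (10) and (11), $M/(K\beta)=\mathcal O(\sqrt\ell)$. The factor $c_1$ therefore gives Assumption 2.2. ∎

**Proof of Lemma A.2.** We use two properties of $L_n$. The first follows from (12) and the choice of $\kappa$, and the second from the definition.

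- **(L1)** If $t_k\in(\frac12,\frac34)$, then $\partial L_n/\partial t_k\le-1$.
- **(L2)** Suppose no coordinate of $t$ lies in $(\frac12,\frac34)$, and let $k$ be the first index with $t_k\le\frac12$. Then $\partial L_n/\partial t_k\le-E_k$, $\partial L_n/\partial B_k=1$ and $\partial L_n/\partial E_k\le0$. All other derivatives in $B$ and $E$ vanish.

Consider a block of $\Theta$ with radius $\varrho$ and current value $\varrho\hat x$. Call it *active* if the gradient of $\Phi+\Gamma_u$ in this block equals $-\varsigma(e+e')$, where

$$\|e\|=1,\qquad\|e'\|\le0.01,\qquad\varsigma\ge c_0/K,\qquad\langle e,\hat x\rangle\le0.95 .$$

Let $g$ be the gradient of $f$ in the block. The projection acts blockwise, and its optimality condition gives $\langle-g,\varrho(e-\hat x)\rangle\le\|\mathcal G\|(\|g\|+2\varrho)$. An active block thus forces

$$\|\mathcal G\|\ge\frac{0.03\,c_1\varsigma\varrho}{1.01\,c_1\varsigma+2\varrho}\ge\frac{c\,c_1}K .$$

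Suppose that no block is active. We derive a contradiction.

1. By (L1) in the blocks $y'_i$, no $\langle v_i,y_i'\rangle$ lies in $(\frac12,\frac34)$. By hypothesis, there is then a first $i$ with $\langle v_i,y_i'\rangle\le\frac12$, and (L2) applies at the outer level.
2. The gradient in block $p$ is $-(\gamma_i+e')/K$, where $\|e'\|\le0.01$ by the choice of $c_0$. Hence $\langle\gamma_i,p\rangle>0.95$.
3. Let $t_j=\langle v_{ij},y_j\rangle$. Since $E_i'$ is nondecreasing in $t_j$, block $y_j$ is active whenever $\partial L_M/\partial t_j\le-1$ and $t_j\le0.95$. By (L1), no $t_j$ lies in $(\frac12,\frac34)$.
4. If all $t_j\ge\frac34$, then $E_i'=1$, and block $y_i'$ is active by (L2). So there is a first $j$ with $t_j\le\frac12$, and (L2) applies at the inner level.
5. The gradient in block $q$ is $-(\gamma_j+e')/K$ with $\|e'\|\le0.01$. Hence $\langle\gamma_j,q\rangle>0.95$.
6. Both gates of the term $(i,j)$ in $\Gamma_u$ now equal $1$. The gradient in block $w$ is $-\varsigma u_{ij}$ with $\varsigma\ge c_0/K$. Hence $\langle u_{ij},w\rangle>0.95$.

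Therefore $\psi(\langle u_{ij},w\rangle)=1$, and (L2) gives $\partial L_M/\partial t_j\le-1$. So block $y_j$ is active, a contradiction. ∎

**Proof of Lemma A.3.** Suppose that at some query every closed key has inner product less than $\frac14$ with its variable $y_j$ or $y'_i$. Then, in a neighborhood of the query, each closed pair has $E_j=\psi(t_j)=(t_j-\frac14)_+=0$. The same holds at the outer level for each closed row, because the average inside $E_i'$ is less than $\frac12$. Replacing the closed secrets by $0$ thus leaves $\nabla\Phi$ unchanged.

In the modified game, a key has no influence on the queries while it is closed. By (9), it violates the above condition in a given round with probability at most $e^{-\ell/32}\le K^{-8}$. There are at most $2K^2$ keys and $K^4$ rounds. Outside an event of probability $2K^{-2}$, the true and modified games therefore coincide. In that case $\min_i\langle v_i,y_i'\rangle\ge\frac34$ requires every row to be open, which implies $\mathcal A$.

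In the reference game, the initial law and the kernels do not depend on the secrets. Fix a candidate list of the first $T$ openings, giving the round and the pair of each. There are at most $(K^6)^T$ such lists.

Consider the game in which exactly the listed pairs are opened, at the listed rounds, whatever the queries are. There, the query at each listed round is independent of that pair's password, given the secrets of the pairs earlier in the list and the preceding history. By (9), all $T$ opening conditions hold with probability at most $e^{-\ell T/8}$. If the list is the actual one, this game and the reference game make the same queries through the last listed round. Hence $\mathbb P^0(\mathcal A)\le(K^6e^{-\ell/8})^T\le e^{-T}$. ∎

**Proof of Lemma A.4.** Condition on the secrets and the seed. The term involving $\Phi$ is then a known function of the queries and can be removed. Add the jump times and the values of $\zeta_0$ to the observations, and let the algorithm continue at a fixed point after its budget ends.

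A *run* is a maximal block of calls answered by one sample. The first $N$ runs contain all $N$ answers. By the chain rule and $\mathrm{KL}\le\chi^2$, it suffices to prove that for each run, given the earlier runs,

$$\mathbb E^0(\mathcal L-1)^2\lesssim\delta^2.\tag{14}$$

Here $\mathcal L$ is the likelihood ratio of the transcript $\mathcal T$ of the run, which consists of its length $n$ and its answers. The normalizing constant of $Q_\theta$ is the same in both games. So the sample of the run has likelihood ratio $\rho$, and $\mathcal L=\mathbb E^0[\rho\mid\mathcal T]$.

*Step 1: factorization.* Let $\theta_1,\theta_2,\dots$ be the queries that would be made if the run never ended. These queries and their answers are functions of $(s,\zeta)$ alone. Under $\mathbb P^0$, given $(s,\zeta)$, the pair $((\lambda_i),n)$ has density

$$\frac{1-\lambda_{\theta_1}}{\mathbb E^0(1-\lambda_{\theta_1})}\ \lambda_{\theta_2}\cdots\lambda_{\theta_n}\,(1-\lambda_{\theta_{n+1}})\tag{15}$$

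with respect to $\nu^{\otimes K}$ and counting measure. For the first run, the first factor is absent.

The points $\theta_1,\dots,\theta_{n+1}$ are determined by $\mathcal T$, and each factor in (15) involves at most one $\lambda_i$. Given $\mathcal T$, the $\lambda_i$ are thus independent of each other and of $(s,\zeta)$. The posterior of $(s,\zeta)$ is its prior conditioned on the first $n$ answers.

Say that a query *visits* row $i$ if $\langle\gamma_i,p\rangle>0.92$, and let $n_i$ count the visits in the run. Apart from $\zeta_0$, an answer involves only the visited row's $\zeta_i$ and at most one of its $s_{ij}$. By induction on the queries, the rows remain independent, and the uninvolved $s_{ij}$ remain uniform and independent of the rest. Hence

$$\mathcal L=\prod_i(1+m_iX_i),\qquad m_i=\mathbb E^0[h(\lambda_i)\mid\mathcal T],\qquad X_i=\mathbb E^0[\xi_i\mid\mathcal T].\tag{16}$$

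As a function of $\Sigma_i$, $\xi_i$ is odd and $1$-Lipschitz. Averaging over the uninvolved signs gives $|X_i|\le\ell n_i$. In particular, $\sum_i|m_iX_i|\le\alpha\ell n$.

*Step 2: the holding probabilities.* Fix $(s,\zeta)$ and $n$. Let $p_n$ be the conditional probability that the run has length $n$. Let $R(\lambda_i)$ be the product of those factors $\lambda_\theta$ and $1-\lambda_\theta$ in (15) that involve $\lambda_i$. It has some number $k$ of factors of the form $\chi\lambda_i+(1-\chi)b$ with $\chi\in[0,1]$, and at most two factors equal to one minus such an expression.

The norm $\|\sum r_j\lambda^j\|_*=\sum|r_j|b^{j/2}$ is submultiplicative, so $\|R\|_*\le4b^{k/2}$. If $n_i\ge2$, the second visit contributes the factor $\lambda_i$, and so $R(0)=0$. By (10) and $\nu(\{b\})\ge\frac12$,

$$\Big|\int hR\,d\nu\Big|\le4b^{k/2}\big(\delta+\bar h\mathbf 1\{n_i\le1\}\big),\qquad\int R\,d\nu\ge\tfrac12(1-b)^2b^k .$$

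We also have $m_i=\int hR\,d\nu\big/\int R\,d\nu$ and $p_n\le(1-b)^{-1}\int R\,d\nu$. Therefore

$$p_nm_i^2\le C_b\big(\delta^2+\bar h^2\mathbf 1\{n_i\le1\}\big).\tag{17}$$

*Step 3: first visits.* If $\theta_k$ is the first visit to a row $i$, let $Y_k$ be the conditional mean of $\xi_i$ given the first $k$ answers. Otherwise let $Y_k=0$. When $n_i=1$, $X_i$ equals the corresponding $Y_k$.

If the answer at a first visit involves no $s_{ij}$, then $Y_k=0$. Otherwise $\chi_2=1$ near the query, and the unknown part of the answer is $\zeta_i+\nabla\Gamma_s/\beta$. Here $\zeta_i$ and $s_{ij}$ still have their prior law.

By (13), changing $s_{ij}$ shifts this observation by $\mathcal O(1/(K\beta))$. The squared Hellinger distance $\mathsf H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$ is subadditive over products, and the noise density has a Lipschitz square root. So any two of the shifted laws have $\mathsf H^2=\mathcal O((K\beta)^{-2})$. By convexity, the same bound holds between the joint law of $(s_{ij},\text{answer})$ and the product of its marginals. The posterior and prior of $s_{ij}$ thus satisfy

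$$\mathbb E^0\|\mathrm{post}-\mathrm{prior}\|_1^2\le4\,\mathbb E^0\mathsf H^2(\mathrm{post},\mathrm{prior})=\mathcal O((K\beta)^{-2}).\tag{18}$$

After averaging over the other signs, $\xi_i$ is a function of $s_{ij}$ that is bounded by $\ell$ and has prior mean zero. Hence $\mathbb E^0Y_k^2\lesssim(K\beta)^{-2}$.

*Step 4: summation.* Let $n_0=\lceil4\log(1/\delta)/\log(1/b)\rceil$. Since $\alpha$ is polynomially small, we may assume $\alpha\ell n_0\le1$ and $e^{2\alpha\ell}\le b^{-1/2}$.

We always have $p_n\le b^{n-1}$ and $|\mathcal L-1|\le e^{\alpha\ell n}$. Runs with $n>n_0$ therefore contribute at most $\sum_{n>n_0}b^{n/2-1}=\mathcal O(\delta^2)$ to (14).

For $n\le n_0$, at most $n_0$ of the $X_i$ are nonzero, and (16) gives

$$(\mathcal L-1)^2\le4n_0\sum_im_i^2X_i^2 .\tag{19}$$

Multiply by $p_n$, sum over $n\le n_0$, and average over $(s,\zeta)$. By (17), the result is

$$\lesssim\ \delta^2+\bar h^2\sum_{k\le n_0}\mathbb E^0Y_k^2\ \lesssim\ \delta^2+\frac{\bar h^2}{K^2\beta^2}\ \lesssim\ \delta^2,$$

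where the last step uses (11). This proves (14). ∎

## B Proofs for the State-independent Case

**Proof of Theorem 2.2(a).** Take $\eta=\sqrt\delta$. If $a=b$, replace Lemma 2.1 by the choices $W=(\lambda/a)^2$, $\nu$ the point mass at $b$, and $h_0=\eta/4$. These satisfy all its conclusions with $\omega=0$, except the bound on $W'$, which is not needed here.

*Upper bound.* Now $\mu=\delta$, and (3) still holds. Since $\lambda_\theta$ does not depend on $\theta$, the right side of (6) vanishes and $g_{s+1}=g_s$. So (7) holds without its last term, and neither (4) nor the smallness of $r$ is needed. The rest of Section A.2 is unchanged. It gives $\mathbb EV\lesssim\delta^2$ after $\tilde{\mathcal O}(\delta^{-3-\omega/2})$ SFO calls and $\mathcal O(\delta^{-4})$ LMO calls.

*Lower bound.* Use the construction of Section A.3 with this $\eta$, so that $\alpha=\sqrt\delta$. Replace $(\lambda_i)$ by a single variable $\lambda\sim\nu$, and set

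$$\lambda_\theta(x)=\lambda,\qquad\rho=\prod_{i,j,k}\big(1+h(\lambda)\sigma_{ijk}\big),\qquad\beta=\bar h,\qquad\xi_i=\Sigma_i .$$

The kernel is now state-independent. We still have $\mathbb E^0[\rho\mid\lambda]=1$ and $\mathbb E_\pi s_{ij}=\beta u_{ij}$, and now $M/(K\beta)=\mathcal O(1)$. Lemmas A.1–A.3 hold with the same proofs.

In Lemma A.4, $\lambda$ and $(s,\zeta)$ are still independent given $\mathcal T$. The uninvolved signs average out of $\rho$, which leaves at most $\ell n$ factors. So $|\mathcal L-1|\le e^{\alpha\ell n}$ still holds. Put $m_i=\mathbb E^0[h(\lambda)\mid\mathcal T]$ for every $i$. For $n\le n_0$, expanding the product gives

$$\Big|\mathcal L-1-\sum_im_iX_i\Big|\le(\alpha\ell n)^2 .$$

Thus (19) holds with an additional term $\tilde{\mathcal O}(\alpha^4)=\tilde{\mathcal O}(\delta^2)$. Step 2 applies with $R$ equal to the product of all the factors in (15), and Steps 3 and 4 are unchanged. The resulting lower bound is $\tilde\Omega(\delta^{-3}\eta^{-\omega})=\tilde\Omega(\epsilon^{-3/2-\omega/4})$. ∎

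**Proof of Theorem 2.2(b).** For the upper bound, take $\lceil\delta^{-2}\rceil$ steps of the update in Algorithm 1, with $z=\mathrm{Batch}(\theta)$ at every step. Then (8) holds directly, for state-dependent kernels as well. Step 4 of Section A.2 gives $\mathbb EV=\mathcal O(\delta^2)$ after $\tilde{\mathcal O}(\delta^{-4})$ calls.

For the lower bound, use the construction from part (a) with $\lambda\equiv0$, $M=K$ and $h\equiv\beta=1/\ell$. The data are iid. Since $M/(K\beta)=\ell$, the factor $c_1$ still gives Assumption 2.2, and Lemmas A.1–A.3 hold.

Each run has length one and involves at most one $s_{ij}$. Its likelihood ratio is the posterior mean of $\prod_k(1+\sigma_{ijk}/\ell)$. This product lies in $[0,3]$ and has prior mean $1$. By (18), $\mathbb E^0(\mathcal L-1)^2=\mathcal O(\ell^2/K^2)\lesssim\delta^2$, which proves Lemma A.4 in this case. The lower bound is $\tilde\Omega(KM\delta^{-2})=\tilde\Omega(\epsilon^{-2})$. ∎
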